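\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\newcommand{\dR}{\mathbb{R}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{Sharp thresholds for recovering many random ellipsoids\\ from a point cloud}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe $n$ unlabelled points from an equally weighted mixture of $K$ ellipsoidal densities with a common known thickness $\sigma$, in a fixed dimension $d\ge2$. The ellipsoids are drawn independently from a known, smooth, compactly supported density. We let $\sigma\to0$ with $K=\sigma^{-\alpha+o(1)}$, where $0<\alpha<D=d(d+3)/2$, and ask what fraction of the ellipsoids can be located to within $\sigma\log(1/\sigma)$. The shells already fill the scene at $K=\sigma^{-1}$. We prove that recovery from polynomially many points nevertheless remains possible up to $K=\sigma^{-d}$, and no further, up to logarithmic factors. For $1<\alpha<d$, the critical sample size is of order $K^2\sigma\log(1/\sigma)$. We determine the exact constant for each ellipsoid, and show that Hough transforms with signed votes attain it. When $n$ is of larger order, a backfitting iteration recovers every ellipsoid, with the optimal root mean square error $\sigma\sqrt{K(1+K\sigma)/n}$ up to a constant factor. For $\alpha<1$, the threshold is $(D-\alpha)/(1-\alpha)$ points per ellipsoid.
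\end{abstract}

\noindent\textbf{Keywords:} Ellipsoidal mixture model; Hough transform; Backfitting; Phase transition.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Depth cameras, microscopes and ring imaging detectors all return points that lie near simple curves or surfaces, with no indication of which point belongs to which object. The usual tools for extracting several shapes from such data are the Hough transform \cite{DH} and RANSAC \cite{FB}. Both rate a candidate shape by the number of points close to it. For several ellipsoids in dimension three or more, a recent method that also uses tangent planes is given in \cite{DW}.

Mixture models put this task in statistical terms. Extending the spherical model of \cite{BP}, Brazey, Godichon-Baggioni and Portier \cite{BGP} introduced a density concentrated in a shell of thickness $\sigma$ around an ellipsoid. They obtained rates of convergence for a single ellipsoid, and fitted mixtures by an EM algorithm with a backfitting step. In their simulations with three components, the intersections between the shells already degrade the estimates.

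This leads to the question studied here: how many intersecting ellipsoids can be recovered, and from how many points? A shell has volume of order $\sigma$. When $K\gg\sigma^{-1}$, a typical point therefore lies in many shells, and cannot be attributed to its ellipsoid even if all the parameters are known. One might expect recovery to break down at that stage. We show that, for independent random ellipsoids with equal weights and a common known thickness, it breaks down only at $K=\sigma^{-d}$. This is the number of cells of side $\sigma$ in the whole scene.

More precisely, let $D=d(d+3)/2$ be the number of parameters of an ellipsoid, let $L=\log(1/\sigma)$, and let $K=\sigma^{-\alpha+o(1)}$ with $0<\alpha<D$. In the model of Section \ref{sec:model}, as $\sigma\to0$, there are three regimes.
\begin{itemize}
\item \emph{Sparse scenes}, $\alpha<1$. When $n$ is proportional to $K$, an ellipsoid can be found if it carries more than $(D-\alpha)/(1-\alpha)$ points, and cannot be found if it carries fewer.
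\item \emph{Crowded scenes}, $L/\sigma\ll K\ll\sigma^{-d}/L$. The ellipsoid with parameter $\theta$ becomes recoverable at
\[
n=\frac{2(D-\alpha)}{V(\theta)}\,K^2\sigma L ,
\]
where $V$ is explicit. When $n\gg K^2\sigma L$, all the ellipsoids can be estimated at the optimal rate.
\item \emph{Saturated scenes}, $K\gg\sigma^{-d}L^{d/2}$. No method finds a positive fraction of the ellipsoids from a number of points polynomial in $1/\sigma$.
\end{itemize}
The second regime is the main contribution. It rests on the following fact. If the votes of the Hough transform oscillate across the shell, the contribution of another random ellipsoid has mean square $O(\sigma^d)$. This is the order one would get for two balls of radius $\sigma$, although two random ellipsoids meet with positive probability.

The closest statistical work concerns one object at a time, or a fixed number of them. Arias-Castro, Donoho and Huo \cite{ADH} found sharp thresholds for detecting a geometric object in white noise, and Goldenshluger and Zeevi \cite{GZ} studied the Hough transform as an estimator of lines. False alarms among uniform points are counted in \cite{DMM} and, for ellipses, in \cite{May}. In our problem the background consists of the other unknown objects, and its fluctuations do not vanish as $n$ grows. For Gaussian mixtures in low dimension, the separation needed for efficient learning is studied in \cite{RV}, and \cite{ABGRV} shows that crowded random centres give exponentially close mixtures. Our third regime is an analogue of the latter result. We know of no earlier sharp threshold, or determination of the largest recoverable $K$, for surfaces that cover the scene many times over.

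Several ideas are borrowed. Negative Hough votes go back to Brown \cite{Bro}, and backfitting across additive components is classical \cite{BHT}. That random supports allow much more than pairwise correlations suggest is known in sparse approximation \cite{SV,Tro}; our Lemma \ref{lem:matrix} follows the decoupling scheme of \cite{Tro} and uses an inequality of Rudelson \cite{Rud}. Our success criterion is the one used for random access channels in \cite{Pol}. The lower bounds use a change of measure as in \cite{VH} and a covering argument as in \cite{YB}.

Section \ref{sec:model} describes the model and the filtered Hough transform. Section \ref{sec:est} states the theorems, and Section \ref{sec:3d} specializes them to 3D data. All proofs are in the Appendix.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The random ellipsoidal mixture model}\label{sec:model}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

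\subsection{The ellipsoidal density}

Fix $d\ge2$. An ellipsoid with centre $\mu$ and shape matrix $\Sigma$ is represented by $\theta=(\mu,A)$, where $A=\Sigma^{1/2}$ is symmetric and positive definite. These parameters form an open convex set $\mathcal O\subset\dR^D$. Put
\[
r_\theta(x)=|A^{-1}(x-\mu)|,\qquad t_\theta(x)=\frac{r_\theta(x)-1}{\sigma},\qquad S_\theta=\{r_\theta=1\}.
\]
With $\varphi$ the standard normal density, the density of \cite{BGP} is
\[
f_\theta(x)=\frac{\varphi(t_\theta(x))}{\sigma c_\sigma v_\theta},\qquad
v_\theta=\frac{2\pi^{d/2}}{\Gamma(d/2)}\det A,\qquad
c_\sigma=\int_{-1/\sigma}^\infty(1+\sigma t)^{d-1}\varphi(t)\,dt .
\]
Note that $c_\sigma\to1$ as $\sigma\to0$. If $U$ is uniform on the unit sphere, polar coordinates give
\begin{equation}\label{eq:polar}
\int F(x)\,dx=\sigma v_\theta\int_{-1/\sigma}^\infty \dE\big[F(\mu+(1+\sigma t)AU)\big](1+\sigma t)^{d-1}dt .
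\end{equation}
Thus $f_\theta$ is the density of $\mu+WAU$, where $W=1+\sigma T$ is independent of $U$ and $T$ has density $c_\sigma^{-1}(1+\sigma t)_+^{d-1}\varphi(t)$. For $\sigma\le1$ we have $\dP(|T|>t)\le Ce^{-t^2/3}$ and $\dE[W^{-(d-1)/2}]\le C$.

\subsection{The mixture and the recovery rate}

Let $\Pi$ be a probability law with a $C^\infty$ density $\varpi$ of compact support in $\mathcal O$. Let $\Theta\subset\mathcal O$ be a compact convex set whose interior contains this support. The \emph{scene} $\theta_1,\dots,\theta_K$ is an i.i.d.\ sample from $\Pi$. Given the scene, the data $X_1,\dots,X_n$ are i.i.d.\ with density
\[
p=\frac1K\sum_{k=1}^Kf_{\theta_k}.
\]
The quantities $\sigma$, $K$ and $\Pi$ are known. Throughout the paper, $d$ and $\Pi$ are fixed, $\sigma\to0$, and
\[
K=\sigma^{-\alpha+o(1)}\ \text{ with }\ 0<\alpha<D,\qquad L=\log(1/\sigma),\qquad \eps=\sigma L,\qquad m=n/K .
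\]
Constants $c,C>0$ may depend on all fixed objects, but not on $\sigma$, $K$ or $n$.

A \emph{list} is a set $\cL$ of at most $K$ parameters, computed from the data. It \emph{finds} $\theta_k$ if $\operatorname{dist}(\theta_k,\cL)\le\eps$. The \emph{recovery rate} is the best expected fraction of ellipsoids found:
\[
R=\sup_{\cL}\frac1K\sum_{k=1}^K\dP(\cL\text{ finds }\theta_k)=\sup_{\cL}\dP(\cL\text{ finds }\theta_1).
\]
A list that is independent of $\theta_1$ finds it with probability at most
\begin{equation}\label{eq:blind}
CK\eps^D=\sigma^{D-\alpha+o(1)}\longrightarrow0 .
\end{equation}

The average density of the scene is
\[
\bar p_\sigma(x)=\int f_\theta(x)\,\Pi(d\theta)=\dE\int\varpi(x-WAU,A)\,dA .
\]
It is bounded, as is each of its derivatives, uniformly in $\sigma$. It converges uniformly to the smooth function $\bar p$ obtained by replacing $W$ with $1$. If $\varpi(\theta)>0$, then $\bar p>0$ on $S_\theta$, and we define the \emph{visibility} of $\theta$ by
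\begin{equation}\label{eq:V}
V(\theta)=\frac{1}{2\sqrt\pi\,v_\theta}\,\dE\left[\frac1{\bar p(\mu+AU)}\right].
\end{equation}
It is finite $\Pi$-almost surely and bounded below by a positive constant.

\subsection{The filtered Hough transform}

We call $\psi$ a \emph{profile} if it is the $d$-th derivative of a function in $C_c^\infty(\dR)$. Profiles are dense in $L^2(\dR)$, because a function orthogonal to all of them is a polynomial. A \emph{filter} is a family of functions
\[
g_\theta(x)=a(\theta,x)\,\psi(t_\theta(x)),
\]
where $\psi$ is a profile, $a$ is smooth on $\{(\theta,x):x\ne\mu\}$, and neither depends on $\sigma$. The filter is \emph{covariant} if $a$ depends only on $A$ and $x-\mu$. The filtered Hough transform is
\[
H(\theta)=\frac1m\sum_{i=1}^ng_\theta(X_i).
\]
Given the scene, its mean is $\sum_k\gamma(\theta,\theta_k)$, where $\gamma(\theta,\theta')=\int g_\theta f_{\theta'}$. The next lemma controls the terms of this sum.

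\begin{lem}\label{lem:key}
Let $g$ be a filter, let $\nu,\nu'$ be multi-indices, and put $\Gamma=\sigma^{|\nu|+|\nu'|}\partial_\theta^\nu\partial_{\theta'}^{\nu'}\gamma$. For $\sigma$ small and $\theta,\theta'\in\Theta$, the following hold.
\begin{enumerate}
\item[(a)] $|\Gamma(\theta,\theta')|+\int g_\theta^2f_{\theta'}\le C\min\{1,(\sigma/|\theta-\theta'|)^{1/4}\}$.
\item[(b)] $\int_\Theta\Gamma(\theta,\theta')^2d\theta'\le C\sigma^d$. Moreover, $|\int g_\theta\bar p_\sigma|\le C\sigma^{d+1}$ and $\int g_\theta^2\bar p_\sigma\le C\sigma$.
\item[(c)] If $g$ is covariant, then also $\int_\Theta\Gamma(\theta,\theta')^2d\theta\le C\sigma^d$, and the integral operator with kernel $\Gamma$ on $L^2(\Theta)$ has norm at most $C\sigma^d$.
\end{enumerate}
\end{lem}

We prove it in Appendix \ref{app:key}.

\begin{rem}
The negative votes matter. Take instead $a=1$ and a non-zero $\psi\ge0$ of compact support, as when one counts inliers. Suppose that $\varpi(\theta)>0$ and that a random ellipsoid misses $S_\theta$ with positive probability. Then $\gamma(\theta,\theta_k)$ has mean at least $c\sigma$, and is $o(\sigma)$ with probability at least $c$. Hence $H(\theta)$ has variance at least $cK\sigma^2$, whatever $n$ is, while one ellipsoid adds only $O(1)$ to it. Such a count is dominated by its fluctuations when $K\gg\sigma^{-2}$.
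\end{rem}

We evaluate $H$ on the grid $\cG=\Theta\cap(\sigma/L)\mathbb Z^D$, which has $\sigma^{-D+o(1)}$ points. We write $\wt\theta_k$ for the grid point nearest to $\theta_k$. Each of our procedures marks some grid points as \emph{alarms} and then \emph{prunes} them. Pruning means choosing a maximal set of alarms with mutual distances larger than $\eps/2$, and keeping at most $K$ of its elements.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Estimation of the parameters}\label{sec:est}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

All four theorems concern the model of Section \ref{sec:model}.

\subsection{Direct estimation in crowded scenes}\label{sec:direct}

Suppose that $n\sim\tau K^2\sigma L$. For $\eta\in(0,1/2)$, choose a profile $\psi$ with $\|\psi-\varphi\|_2\le\eta$, and put
\[
g_\theta(x)=\frac{\psi(t_\theta(x))}{\bar p(x)+\eta},\qquad
w(\theta)=\dE\left[\frac1{\bar p(\mu+AU)+\eta}\right],\qquad
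s(\theta)=v_\theta\|\psi\|_2^2\,w(\theta).
\]
We raise an alarm at $\theta\in\cG$ when
\begin{equation}\label{eq:alarm}
H(\theta)\ge b(\theta):=\sqrt{2(D-\alpha+\eta)\,s(\theta)/\tau},
\end{equation}
and we prune the alarms.

\begin{thm}\label{thm:crowded}
Assume that $K\sigma/L\to\infty$, $K\sigma^dL\to0$ and $n/(K^2\sigma L)\to\tau\in(0,\infty)$. Then
\[
\Pi\{\tau V>2(D-\alpha)\}\ \le\ \liminf R\ \le\ \limsup R\ \le\ \Pi\{\tau V\ge2(D-\alpha)\}.
\]
The procedure \eqref{eq:alarm} attains the lower bound up to an error that tends to $0$ with $\eta$.
\end{thm}

The proof is in Appendix \ref{app:crowded}. The two bounds coincide for all but countably many $\tau$. They tend to $0$ as $\tau\to0$, and equal $1$ when $\tau$ is large.

\subsection{Iterative estimation}\label{sec:iter}

With more points, every ellipsoid can be recovered, and more accurately. We split the sample into two halves. For a small constant $\zeta$, the first half and a filter with $a=1$ give initial values $\theta_k^0$ that are within $\zeta\sigma$ of the $\theta_k$, with probability tending to one. The threshold to use is specified in Appendix \ref{app:iter}.

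For the second half, define
\[
\rho_\theta(u)=\nabla_\theta r_\theta(x)\big|_{x=\mu+Au},\qquad M_\theta=\dE\big[\rho_\theta(U)\rho_\theta(U)^T\big].
\]
For $z=(\dot\mu,\dot A)$ we have $\langle z,\rho_\theta(u)\rangle=-\langle A^{-1}u,\dot\mu+\dot Au\rangle$. This vanishes on the sphere only if $\dot\mu=0$ and $A^{-1}\dot A+\dot AA^{-1}=0$, that is, only if $z=0$. Hence $M_\theta$ is invertible. Take a profile $\psi_1$ with $\int\psi_1\varphi'=1$, and put
\[
h_\theta(x)=M_\theta^{-1}\nabla_\theta r_\theta(x)\,\psi_1(t_\theta(x)),\qquad G(\theta,\theta')=\int h_\theta f_{\theta'}\in\dR^D .
\]
The coordinates of $h$ are covariant filters. Let $y_k$ be $K$ times the average of $h_{\theta_k^0}(X_i)$ over the second half. Let $P_k$ be the projection onto the closed ball $B_k$ with centre $\theta^0_k$ and radius $\zeta\sigma$. Starting from $\vartheta_k=\theta_k^0$, we repeat the simultaneous update
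\begin{equation}\label{eq:backfit}
\vartheta_k\longleftarrow P_k\Big[\vartheta_k+\sigma\Big(y_k-\sum_{l=1}^KG(\theta_k^0,\vartheta_l)\Big)\Big],\qquad k=1,\dots,K.
\end{equation}
Thus each ellipsoid is corrected after the current contributions of all the others have been subtracted.

\begin{thm}\label{thm:iter}
Assume that $K\sigma^dL\to0$ and $n/(K(1+K\sigma)L)\to\infty$, and put
\[
\Delta=\sigma\sqrt{K(1+K\sigma)/n}.
\]
\begin{enumerate}
\item[(i)] Let $\zeta$ be small enough. With probability tending to one, the first step returns exactly $K$ parameters, the iteration \eqref{eq:backfit} converges geometrically with ratio $1/2$, and its limit can be numbered so that $\max_k|\wh\theta_k-\theta_k|\le\sigma$. Moreover,
\[
\frac1K\sum_{k=1}^K|\wh\theta_k-\theta_k|^2=O_{\dP}(\Delta^2).
\]
\item[(ii)] There is $c>0$ such that, for $\sigma$ small and any estimator, the same loss, minimized over numberings, exceeds $c\Delta^2$ with probability at least $1/5$.
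\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app:iter}. This estimator uses $\Pi$ only through the set $\Theta$. The parametric rate for one ellipsoid observed alone at $m$ points is $\sigma/\sqrt m$, so the intersections cost a factor of order $\sqrt{1+K\sigma}$.

\subsection{The resolution limit}

Theorem \ref{thm:iter} shows that polynomially many points suffice when $K=o(\sigma^{-d}/L)$. The exponent $d$ cannot be improved.

\begin{thm}\label{thm:limit}
There are $c,C>0$ such that, whenever $\log(n/\sigma)\le c\sigma^{-2}$,
\[
R\le C\,\frac{\log^{1+d/2}(n/\sigma)}{K\sigma^dL}+o(1).
\]
In particular, $R\to0$ in each of the following cases:
\begin{enumerate}
\item[(i)] $K\sigma^d/L^{d/2}\to\infty$ and $n$ is bounded by a fixed power of $1/\sigma$;
\item[(ii)] $\alpha>d$ and $n\le\exp(\sigma^{-\varrho})$, where $0<\varrho<\min\{2,\,2(\alpha-d)/(d+2)\}$.
\end{enumerate}
\end{thm}

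The proof is in Appendix \ref{app:limit}.

\subsection{The case of sparse scenes}

When $\alpha<1$, a bounded number of points per ellipsoid is enough. This number is larger than $D$, because points from different ellipsoids may lie near a common ellipsoid by chance.

\begin{thm}\label{thm:sparse}
Assume that $\alpha<1$ and $n/K\to m_0\in(0,\infty)$. Let $\mathcal P$ be a Poisson variable with mean $m_0$, and put $j^*=(D-\alpha)/(1-\alpha)$. Then
\[
\dP(\mathcal P>j^*)\ \le\ \liminf R\ \le\ \limsup R\ \le\ \dP(\mathcal P\ge j^*).
\]
\end{thm}

The proof, in Appendix \ref{app:sparse}, identifies the ellipsoids concerned. An inlier count finds all but an arbitrarily small fraction of those with more than $j^*$ points. Any list finds, in expectation, only $o(K)$ of those with fewer than $j^*$ points.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Application to 3D data}\label{sec:3d}
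%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

For $d=3$, the case of main interest in \cite{BGP}, we have $D=9$. The results take the following form.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
$K=\sigma^{-\alpha}$ & Other shells through a data point & Points needed per ellipsoid\\
\hline
$0<\alpha<1$ & typically none & $(9-\alpha)/(1-\alpha)$\\
$1<\alpha<3$ & of order $K\sigma$ & $2(9-\alpha)K\sigma L/V(\theta)$\\
$3<\alpha<9$ & of order $K\sigma$ & more than any power of $1/\sigma$\\
\hline
\end{tabular}
\end{center}

For instance, when $K=\sigma^{-2/5}$, an ellipsoid can be found from $15$ points but not from $14$, although $9$ generic points determine a quadric. When $K=\sigma^{-5/2}$, a typical point lies in about $\sigma^{-3/2}$ shells. All the ellipsoids can still be recovered as soon as $n\gg\sigma^{-4}L$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
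\section*{Conclusion}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

For random scenes with equal weights and a common known thickness, a point cloud of polynomial size resolves $\sigma^{-d}$ ellipsoids, up to logarithmic factors. We have found the exact recovery threshold for $\alpha<1$ and for $1<\alpha<d$, and the optimal rate of estimation.

Several questions remain open. We do not determine the exact threshold when $K\sigma$ is of constant order, and a factor $L^{1+d/2}$ separates our two bounds on the resolution limit. Unequal weights, unequal thicknesses and occlusions are not treated. Finally, the grid has polynomial size for fixed $d$, but it is too large for direct use in three dimensions, and we report no experiments.

\appendix

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Technical results}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Some geometric facts}\label{app:geom}

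Let $\Xi(x)\in\dR^{D+1}$ be the vector of monomials of degree at most two, and write $Q_\theta=r_\theta^2-1=\langle q_\theta,\Xi\rangle$. The parameter $\theta$ is a smooth function of the line spanned by $q_\theta$. So $\theta\mapsto[q_\theta]$ is a diffeomorphism from $\mathcal O$ onto an open subset of the real projective space of dimension $D$, and it is bi-Lipschitz on $\Theta$.

The quadratic polynomials that vanish on $S_{\theta'}$ are the multiples of $Q_{\theta'}$. By compactness, it follows that $\max_{S_{\theta'}}|Q_\theta|\ge c|\theta-\theta'|$ for $\theta,\theta'\in\Theta$. We deduce that, for $\delta>0$,
\begin{equation}\label{eq:sublevel}
\dP\big(|Q_\theta(\mu'+A'U)|\le\delta\big)\le C\big(\delta/|\theta-\theta'|\big)^{1/4}.
\end{equation}
Indeed, let $u_0$ maximize $|Q_\theta(\mu'+A'u)|$ on the sphere. Along a great circle through $u_0$, this function is the modulus of a polynomial of degree at most four on the complex unit circle. Factorizing it shows that it is less than $y$ times its maximum on a set of length at most $Cy^{1/4}$. Integration in geodesic polar coordinates around $u_0$ gives \eqref{eq:sublevel}.

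We also need the behaviour of $\gamma$ near the diagonal. At $x=\mu+(1+\sigma t)Au$, for bounded $t$ and $z$, we have $t_{\theta+\sigma z}(x)=t+\langle z,\rho_\theta(u)\rangle+O(\sigma)$, and this expansion may be differentiated in $z$. By \eqref{eq:polar},
\begin{equation}\label{eq:local}
\gamma(\theta,\theta+\sigma z)=\dE\Big[a(\theta,\mu+AU)\int\psi(t)\,\varphi\big(t+\langle z,\rho_\theta(U)\rangle\big)\,dt\Big]+o(1).
\end{equation}
The error and its gradient in $z$ tend to zero uniformly for $\theta\in\Theta$ and bounded $z$.

\subsection{Proof of Lemma \ref{lem:key}}\label{app:key}

\emph{Part (a).} We have $\gamma(\theta,\theta')=\dE[g_\theta(\mu'+WA'U)]$. Differentiating under the expectation, we see that $\Gamma$ is the mean of a variable that is bounded by $C(1+W)^{|\nu'|}$ and vanishes unless $|t_\theta(\mu'+WA'U)|\le C$. The same is true of $\int g_\theta^2f_{\theta'}$. This event implies $|Q_\theta(\mu'+A'U)|\le C\sigma(1+|T|)$. It remains to condition on $T$ and apply \eqref{eq:sublevel}.

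\emph{Parts (b) and (c).} Write $\langle\xi\rangle=1+|\xi|$. We use the classical estimate \cite[Chapter VIII, Section 3]{Ste}
\begin{equation}\label{eq:stein}
\big|\dE[b(U)e^{-i\langle\xi,U\rangle}]\big|\le C\langle\xi\rangle^{-(d-1)/2},
\end{equation}
valid for smooth $b$, where $C$ depends only on $d$ and on bounds for finitely many derivatives of $b$.

Call a \emph{shell function} any finite sum of terms $b(x)\chi(t_\theta(x))$, where $\chi\in C_c^\infty(\dR)$ is fixed, and $b$ and each of its derivatives are bounded on $\{1/2\le r_\theta\le2\}$, uniformly in $\sigma$ and $\theta$. A shell function has $L^1$ norm $O(\sigma)$. By \eqref{eq:polar} and \eqref{eq:stein}, its Fourier transform is $O(\sigma\langle\xi\rangle^{-(d-1)/2})$. The operators $\sigma\partial_{x_i}$ map shell functions to shell functions.

The function $F=\sigma^{|\nu|}\partial_\theta^\nu g_\theta$ is a shell function in which each $\chi$ is a profile. The vector field $Y=(x-\mu)/r_\theta$ satisfies $\langle Y,\nabla r_\theta\rangle=1$, so that
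\[
b\,\chi'(t_\theta)=\sigma\operatorname{div}\big(b\,\chi(t_\theta)Y\big)-\sigma\chi(t_\theta)\operatorname{div}(bY).
\]
Applying this identity $d$ times gives $F=\sigma^d\sum_{|\lambda|\le d}\partial_x^\lambda F_\lambda$, where the $F_\lambda$ are shell functions. Integration by parts then yields $|\int g_\theta\bar p_\sigma|\le C\sigma^{d+1}$. The bound on $\int g_\theta^2\bar p_\sigma$ is immediate. Furthermore, for every $N$,
\[
|\wh F(\xi)|\le C_N\,\sigma\langle\xi\rangle^{-(d-1)/2}\min\big\{(\sigma\langle\xi\rangle)^d,(\sigma\langle\xi\rangle)^{-N}\big\}.
\]

Next, $\wh f_{\theta'}(\xi)=e^{-i\langle\xi,\mu'\rangle}\dE[e^{-iW\langle A'\xi,U\rangle}]$. We differentiate, apply \eqref{eq:stein} conditionally on $W$, and use the moment bounds on $W$. This gives
\[
\big|\sigma^{|\nu'|}\partial_{\theta'}^{\nu'}\wh f_{\theta'}(\xi)\big|\le C(1+\sigma|\xi|)^{|\nu'|}\langle\xi\rangle^{-(d-1)/2}.
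\]
For fixed $\theta$ and $A'$, the Fourier transform of $\mu'\mapsto\Gamma(\theta,\theta')$ is bounded by the product of these two estimates. For $N$ large, this product is at most
\begin{equation}\label{eq:mult}
C\sigma^d(1+\sigma|\xi|)^{-d}.
\end{equation}
Plancherel's theorem gives $\int\Gamma^2d\mu'\le C\sigma^d$, and integration in $A'$ proves (b).

If $g$ is covariant, then for fixed $A$ and $A'$ the kernel $\Gamma$ depends only on $\mu-\mu'$. Hence $\int\Gamma^2d\mu\le C\sigma^d$ too, and by \eqref{eq:mult} the corresponding convolution operator has norm at most $C\sigma^d$. Since $A$ and $A'$ range over a bounded set, (c) follows. \qed

\subsection{Deviations of the Hough transform}

Define
\[
H^\circ(\theta)=H(\theta)-\sum_{k:\,|\theta_k-\theta|\le\eps/4}\gamma(\theta,\theta_k).
\]

\begin{lem}\label{lem:mgf}
Assume that $K\sigma^dL\to0$, $m/L\to\infty$ and $m\ge cK\sigma L$. Fix a filter and $B>0$. Then, uniformly in $\theta\in\Theta$ and $|\lambda|\le BL$,
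\[
\log\dE\big[e^{\lambda H^\circ(\theta)}\big]\le\frac{\lambda^2K}{2m}\int g_\theta^2\bar p_\sigma+o(L).
\]
\end{lem}

\begin{proof}
Given the scene, the mean of $e^{\lambda H(\theta)}$ is at most $\exp\big(m\sum_k\int(e^{\lambda g_\theta/m}-1)f_{\theta_k}\big)$. Since $\lambda g_\theta/m\to0$ uniformly, there is a deterministic $\delta\to0$ such that $\dE[e^{\lambda H^\circ(\theta)}]\le(\dE[e^Z])^K$, where
\[
Z=\lambda\gamma(\theta,\theta_1)\mathbf 1_{\{|\theta_1-\theta|>\eps/4\}}+(1+\delta)\frac{\lambda^2}{2m}\,\kappa,\qquad \kappa=\int g_\theta^2f_{\theta_1}.
\]
By Lemma \ref{lem:key}(a), we always have $|Z|\le CL^{3/4}+CL^2/m=o(L)$. The event $E=\{|\theta_1-\theta|\le\sigma L^4\}$ satisfies $K\dP(E)\le\sigma^{D-d-o(1)}$. It therefore contributes $o(1)$ to $K\dE[e^Z-1]$, and also to $K\lambda\dE[\gamma(\theta,\theta_1)]$.

Outside $E$ we have $|\gamma|+\kappa\le C/L$. There $|Z|\le C$, and so $e^Z-1\le Z+CZ^2$. Lemma \ref{lem:key}(b) now gives
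\[
K\dE[e^Z-1]\le(1+\delta)\frac{\lambda^2K}{2m}\int g_\theta^2\bar p_\sigma+C\Big(KL\sigma^{d+1}+KL^2\sigma^d+\frac{K\sigma L^3}{m^2}\Big)+o(1).
\]
The first term on the right is $O(L)$, and the three terms in parentheses are $o(L)$.
\end{proof}

An alarm is called \emph{false} if its distance to every $\theta_k$ exceeds $\eps/4$.

\begin{lem}\label{lem:prune}
If the expected number of false alarms is $o(K)$, the pruned list finds $\theta_1$ with probability at least $\dP(\wt\theta_1\text{ is an alarm})-o(1)$.
\end{lem}

\begin{proof}
The maximal separated set has an element within $\eps$ of each $\theta_k$ for which $\wt\theta_k$ is an alarm. It has at most one element within $\eps/4$ of each $\theta_k$. So the number of elements discarded to bring its size down to $K$ is at most the number of false alarms. The expected number of $\theta_k$ that are within $2\eps$ of another $\theta_l$ is $O(K^2\eps^D)=o(K)$. Each discarded element is within $\eps$ of at most one of the remaining $\theta_k$.
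\end{proof}

\subsection{The interaction matrix}

\begin{lem}\label{lem:matrix}
Assume that $K\sigma^dL\to0$, and let $\Gamma$ be as in Lemma \ref{lem:key}(c). Then
\[
\dE\ \sup\ \Big\|\Big(\Gamma(\theta_k+\sigma a_k,\theta_l+\sigma b_l)\mathbf 1_{\{k\ne l\}}\Big)_{k,l\le K}\Big\|\longrightarrow0,
\]
where $\|\cdot\|$ is the operator norm and the supremum is over all $a_1,b_1,\dots,a_K,b_K\in[-1,1]^D$.
\end{lem}

\begin{proof}
We first remove the supremum. A smooth function $F$ on $[-1,1]$ satisfies
\[
F(a)=\int_{-1}^1\Big[\tfrac12F(a')+\big(\tfrac{a'+1}2-\mathbf 1_{\{a'>a\}}\big)F'(a')\Big]da'.
\]
Using this in each coordinate, we get $F(a)=\dE[\omega(a,\nu,a')\,\partial^\nu F(a')]$ for smooth $F$ on $[-1,1]^D$. Here $(\nu,a')$ is uniform on $\{0,1\}^D\times[-1,1]^D$, and $|\omega|\le4^D$. Take independent copies $(\nu_k,a_k')$, put $z_k=(\theta_k+\sigma a_k',\nu_k)$, and define
\[
\Gamma^*\big((\theta,\nu),(\theta',\nu')\big)=\sigma^{|\nu|+|\nu'|}\partial_\theta^\nu\partial_{\theta'}^{\nu'}\Gamma(\theta,\theta'),\qquad
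\mathbf M=\big(\Gamma^*(z_k,z_l)\mathbf 1_{\{k\ne l\}}\big)_{k,l}.
\]
The matrix in the statement is the average, over the $(\nu_k,a'_k)$, of $\mathbf M$ multiplied on both sides by diagonal matrices of norm at most $4^D$. It is therefore enough to show that $\dE\|\mathbf M\|\to0$. The $z_k$ are i.i.d., and $\theta_k+\sigma a_k'$ has a bounded density supported in $\Theta$. So the bounds of Lemma \ref{lem:key} hold for $\Gamma^*$ with respect to the law of $z_1$.

The matrix $\mathbf M$ is four times the average of its restrictions to $J\times J^c$, over all subsets $J$ of $\{1,\dots,K\}$. Hence $\dE\|\mathbf M\|\le4\dE\|\mathbf N\|$, where $\mathbf N=(\Gamma^*(z_k,z_l'))_{k,l\le K}$ and $(z'_l)$ is an independent copy of $(z_k)$.

Rudelson's lemma \cite{Rud} states that, for vectors $y_1,\dots,y_K$ in a Euclidean space and independent uniform signs $\epsilon_k$,
\[
\dE\Big\|\sum\epsilon_k\,y_k\otimes y_k\Big\|\le C\sqrt{\log K}\,\max_k|y_k|\,\Big\|\sum y_k\otimes y_k\Big\|^{1/2}.
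\]
By symmetrization and the Cauchy--Schwarz inequality, independent bounded random vectors in a separable Hilbert space therefore satisfy
\begin{equation}\label{eq:rud}
\dE\Big\|\sum y_k\otimes y_k\Big\|\le2\Big\|\sum\dE[y_k\otimes y_k]\Big\|+C\log K\ \dE\max_k|y_k|^2.
\end{equation}
Apply \eqref{eq:rud} to the columns of $\mathbf N$, conditionally on $(z_k)$. The second moment matrix of a column is the Gram matrix of the functions $y_k=\Gamma^*(z_k,\cdot)$, and its norm is $\|\sum y_k\otimes y_k\|$. Lemma \ref{lem:key} gives $|y_k|^2\le C\sigma^d$ and $\|\dE[y_k\otimes y_k]\|\le C\sigma^{2d}$. A second application of \eqref{eq:rud} yields
\[
\dE\|\mathbf N\|^2\le CK^2\sigma^{2d}+CKL\sigma^d+CL\ \dE\max_l\sum_k\mathbf N_{kl}^2 .
\]

The first two terms tend to zero. In the third, an entry with $|\mathbf N_{kl}|>1/L$ comes from two parameters at distance at most $C\sigma L^4$. Such entries contribute at most $K^2\sigma^{D-o(1)}$, which tends to zero because $D>2d$. For the other entries, put $Y_{kl}=L^2\mathbf N_{kl}^2\mathbf 1_{\{|\mathbf N_{kl}|\le1/L\}}\in[0,1]$. Given $z_l'$, these variables are independent in $k$, with mean at most $CL^2\sigma^d$. Thus $\dE\exp(\sum_kY_{kl})\le\exp(CKL^2\sigma^d)$, and Jensen's inequality gives
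\[
\dE\max_l\sum_kY_{kl}\le\log K+CKL^2\sigma^d.
\]
These entries therefore contribute at most $C/L+CKL\sigma^d$, which also tends to zero.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs of the theorems}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Proof of Theorem \ref{thm:crowded}}\label{app:crowded}

\emph{Lower bound on $R$.} Here $m\sim\tau K\sigma L$, so Lemma \ref{lem:mgf} applies. For the filter of Section \ref{sec:direct}, formula \eqref{eq:polar} gives $\sigma^{-1}\int g_\theta^2\bar p_\sigma\le s(\theta)+o(1)$ uniformly on $\Theta$. A false alarm at $\theta$ requires $H^\circ(\theta)\ge b(\theta)$. Markov's inequality with $\lambda=\tau Lb(\theta)/s(\theta)$ bounds its probability by
\[
\exp\Big(-\frac{\tau L\,b(\theta)^2}{2s(\theta)}+o(L)\Big)=\sigma^{D-\alpha+\eta-o(1)}.
\]
The expected number of false alarms is therefore at most $\sigma^{-\alpha+\eta-o(1)}=o(K)$.

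Now condition on $\theta_1$. By Lemma \ref{lem:key}(b) and \eqref{eq:local}, the mean of $H(\wt\theta_1)$ is
\[
\gamma(\wt\theta_1,\theta_1)+O(K\sigma^{d+1})\longrightarrow\langle\psi,\varphi\rangle\,w(\theta_1).
\]
Its variance is at most $CK\sigma^d+C(1+K\sigma)/m$, the first term coming from the other ellipsoids and the second from sampling. This tends to zero. Hence $\wt\theta_1$ is an alarm with probability tending to one whenever
\[
\tau\,\frac{\langle\psi,\varphi\rangle^2}{\|\psi\|_2^2}\,\frac{w(\theta_1)}{v_{\theta_1}}>2(D-\alpha+\eta).
\]
Since $\|\varphi\|_2^2=1/(2\sqrt\pi)$, the left side tends to $\tau V(\theta_1)$ as $\eta\to0$. Lemma \ref{lem:prune} and Fatou's lemma give the lower bound.

\emph{Upper bound on $R$.} Put $f=f_{\theta_1}$ and $F=\sum_{k\ge2}f_{\theta_k}$. Let $\mathbb Q$ be the joint law of the scene and the data when the data are drawn from $F/(K-1)$. Then
\[
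\Lambda:=\log\frac{d\dP}{d\mathbb Q}\le\sum_{i=1}^n\log\Big(1+\frac{f(X_i)}{F(X_i)}\Big)-m .
\]
Under $\mathbb Q$, every list is independent of $\theta_1$. By \eqref{eq:blind}, for every $\eta>0$ and uniformly over lists,
\[
\dP\big(\cL\text{ finds }\theta_1,\ \Lambda\le(D-\alpha-\eta)L\big)\le\sigma^{\eta-o(1)}.
\]
It is thus enough to prove that, conditionally on any $\theta_1$ with $\varpi(\theta_1)>0$,
\begin{equation}\label{eq:llr}
\Lambda\le\big(\tau V(\theta_1)/2+o_{\dP}(1)\big)L .
\end{equation}

Choose a fixed neighbourhood $\cN=\{|r_{\theta_1}-1|\le c\}$ on which $\bar p>0$. The terms of $F(x)$ are bounded by $C/\sigma$, have variance at most $C/\sigma$, and are $C/\sigma^2$-Lipschitz in $x$. We apply Bernstein's inequality on a net of mesh $\sigma^3$. Since $K\sigma/L\to\infty$, this shows that $F/K\to\bar p$ uniformly on $\cN$, in probability.

We have $m\int_{\cN^c}f\to0$. This quantity bounds the probability that the first component produces a point outside $\cN$. It also bounds the expected sum of $f(X_i)/F(X_i)$ over the points outside $\cN$ produced by the other components. So $\Lambda\le\sum_i\log(1+u(X_i))-m+o_{\dP}(1)$, where $u=\mathbf 1_{\cN}f/F$.

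Given the scene, the mean of this sum is
\[
m\int F(1+u)\log(1+u)\le m\int F\Big(u+\frac{u^2}2\Big)\le m+\frac m2\int_{\cN}\frac{f^2}F,
\]
and its variance is at most $m\int F(1+u)u^2$. Now $\sup u=O_{\dP}(1/(K\sigma))$, and by \eqref{eq:polar} and \eqref{eq:V},
\[
m\int_{\cN}\frac{f^2}F=\big(1+o_{\dP}(1)\big)\frac{m\,V(\theta_1)}{K\sigma}=\big(\tau V(\theta_1)+o_{\dP}(1)\big)L.
\]
The variance is therefore $O_{\dP}(L)$, and Chebyshev's inequality gives \eqref{eq:llr}. \qed

\subsection{Proof of Theorem \ref{thm:iter}}\label{app:iter}

Since $D>2d$, we have $K^2\eps^D\to0$. So the $\theta_k$ are more than $2\eps$ apart with probability tending to one. By \eqref{eq:local} and the definition of $h$,
\[
\sigma\nabla_{\theta'}G(\theta,\theta+\sigma z)=I_D+O(|z|)+o(1).
\]
Fix $\zeta\le1/2$ such that this matrix is within $1/4$ of $I_D$ for $|z|\le\zeta$, $\theta\in\Theta$ and $\sigma$ small.

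\emph{Initial values.} Put $\Phi(y)=\int\varphi(t)\varphi(t+y)\,dt=e^{-y^2/4}/(2\sqrt\pi)$, and define $c_0$ by
\[
\sup_{\theta\in\Theta,\ |z|\ge\zeta}\dE\big[\Phi(\langle z,\rho_\theta(U)\rangle)\big]=\Phi(0)-5c_0 .
\]
The supremum is attained with $|z|=\zeta$, and $M_\theta$ is invertible, so $0<c_0\le\Phi(0)/5$. Use the filter $g_\theta=\psi(t_\theta)$, with $\|\psi-\varphi\|_2\le c_0/2$. For $\sigma$ small,
\[
\gamma(\wt\theta_k,\theta_k)\ge\Phi(0)-c_0,\qquad
\gamma(\theta,\theta')\le\Phi(0)-3c_0\quad\text{if }|\theta-\theta'|\ge\zeta\sigma .
\]
This follows from Lemma \ref{lem:key}(a) when $|\theta-\theta'|/\sigma$ exceeds a large constant, and from \eqref{eq:local} otherwise.

Compute $H$ from the first half of the sample, with the corresponding value of $m$. The right side in Lemma \ref{lem:mgf} is now $o(L)$ for every fixed $B$. Taking $\lambda=\pm BL$ with $B$ large, we obtain $\max_{\cG}|H^\circ|\le c_0/2$ with probability tending to one. Raise an alarm when $H(\theta)\ge\Phi(0)-2c_0$. On the two events above, each $\wt\theta_k$ is an alarm, and each alarm is within $\zeta\sigma$ of some $\theta_k$. Pruning then returns exactly one $\theta_k^0$ for each $k$, and $\theta_k\in B_k$.

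\emph{Proof of (i).} Consider the map in \eqref{eq:backfit}, before projection, on the convex set $\prod_kB_k\subset\dR^{DK}$. The block diagonal part of its Jacobian has norm at most $1/4$. The other blocks are $-\sigma\nabla_{\theta'}G(\theta_k^0,\vartheta_l)$, $k\ne l$. We apply Lemma \ref{lem:matrix} to each of their $D^2$ entries. With probability tending to one, the off-diagonal part has norm at most $1/4$ on the whole set. The update is then a contraction with ratio $1/2$.

Given the scene and the first half, $y_k$ has mean $\bar y_k=\sum_lG(\theta_k^0,\theta_l)$. The update moves the true parameter vector by at most $\sigma|y-\bar y|$. Its fixed point therefore satisfies
\[
\sum_k|\wh\theta_k-\theta_k|^2\le4\sigma^2\sum_k|y_k-\bar y_k|^2 ,
\]
and also $|\wh\theta_k-\theta_k|\le2\zeta\sigma\le\sigma$. When $\theta_k\in B_k$, the function $h_{\theta^0_k}$ is bounded and supported in $\{|t_{\theta_k}|\le C\}$. The conditional mean of $|y_k-\bar y_k|^2$ is then at most
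\[
\frac Cm\sum_{l=1}^K\int_{\{|t_{\theta_k}|\le C\}}f_{\theta_l}.
\]
This has expectation at most $C(1+K\sigma)/m$, which proves (i).

\emph{Proof of (ii).} Let $\delta=c_1\Delta=o(\sigma)$, and let $\theta_1'$ be obtained by translating the centre of $\theta_1$ by $\delta$ in a fixed direction. Condition on $\theta_1$, keep the notation $f$, $F$, $\cN$ of Appendix \ref{app:crowded}, and put $f'=f_{\theta_1'}$ and $\chi=(f-f')^2/(f+f')$. Since $\chi\le2(\sqrt f-\sqrt{f'})^2$, differentiating $\sqrt f$ gives
\[
\int\chi\le C\delta^2/\sigma^2,\qquad\int_{\cN^c}\chi\le C\delta^2e^{-c/\sigma^2}.
\]
Given the other ellipsoids, compare the laws of the data under $\theta_1$ and $\theta_1'$. By the Hellinger bound for product measures, their squared total variation distance is at most
\[
m\int\frac{(f-f')^2}{2F+f+f'}\le m\int\chi\,\min\Big\{1,\frac C{\sigma F}\Big\}.
\]
For $x\in\cN$, the variable $F(x)$ has mean at least $cK$ and variance at most $CK/\sigma$. By Chebyshev's inequality, the minimum has mean at most $C/(1+K\sigma)$. The last display thus has mean at most $C(\theta_1)c_1^2+o(1)$, where $C(\theta_1)<\infty$ almost surely. The laws of $\theta_1$ and $\theta_1'$ differ by $O(\delta)$ in total variation. By dominated convergence we can fix $c_1$ such that, for $\sigma$ small, the laws of $(\theta_1,X_1,\dots,X_n)$ and $(\theta_1',X_1,\dots,X_n)$ are within $1/5$ in total variation.

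Fix an estimator. Let $E(\vartheta)$ be the event that exactly one of the $K$ estimates is within $\sigma$ of $\vartheta$, and that it is within $\delta/3$ of $\vartheta$. The events $E(\theta_1)$ and $E(\theta_1')$ are disjoint, and their probabilities differ by at most $1/5$. Hence $\dP(E(\theta_k))=\dP(E(\theta_1))\le3/5$ for every $k$.

Suppose that the loss is at most $\delta^2/90$ and that the $\theta_k$ are more than $2\eps$ apart. Then at most $K/10$ estimates have an error larger than $\delta/3$, and each of them is within $\sigma$ of at most one $\theta_l$. So $E(\theta_k)$ holds for at least $4K/5$ indices. It follows that the loss is at most $\delta^2/90$ with probability at most $3/4+o(1)$. \qed

\subsection{Proof of Theorem \ref{thm:limit}}\label{app:limit}

Put $\ell=2\log(n/\sigma)$ and $h=\sigma\sqrt\ell\le\sqrt{2c}$. The sets $\{1/2\le r_\theta\le3/2\}$, $\theta\in\Theta$, lie in a fixed bounded region. Cover it by $O(h^{-d})$ disjoint cubes of side $h$.

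Consider a cube that meets $\{1/2\le r_\theta\le3/2\}$. If $c$ is small, $r_\theta$ extends holomorphically to the complex polydisc of radius $h$ around the centre of the cube, with $|\operatorname{Im}r_\theta|\le Ch$. On this polydisc $|f_\theta|\le C\sigma^{-1}e^{C\ell}$. By Cauchy's estimates, the Taylor polynomial of degree $\lceil C'\ell\rceil$ approximates $f_\theta$ on the cube to within $C\sigma^{-1}e^{-\ell}$. Outside such cubes we approximate $f_\theta$ by zero, which costs at most $Ce^{-1/(12\sigma^2)}\le Ce^{-\ell}$ in $L^1$.

So there is a fixed space of piecewise polynomials, of dimension
\[
M\le Ch^{-d}\ell^d=C\sigma^{-d}\ell^{d/2},
\]
that approximates every $f_\theta$ to within $\delta=C\sigma/n^2$ in $L^1$. By convexity, it approximates every mixture $p$ equally well. The ball of radius $2$ in this space has a $\delta$-net with at most $(5/\delta)^M$ elements. We can therefore divide the scenes into at most $e^{CM\ell}$ classes, in each of which the mixtures are within $4\delta$ of one another in $L^1$.

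Let $Y$ be the class of the scene, and replace the data by a sample from a fixed representative of $Y$. This changes the probability of any event by at most $2n\delta=o(1)$. For a list computed from the new data, independence of the $\theta_k$ gives
\[
\sum_kI(\theta_k;\cL)\le I(\theta_1,\dots,\theta_K;\cL)\le\Ent(Y)\le CM\ell,
\]
where $I$ is mutual information and $\Ent$ is Shannon entropy. On the other hand, the data processing inequality and \eqref{eq:blind} give
\[
I(\theta_k;\cL)\ge\dP(\cL\text{ finds }\theta_k)\,(D-\alpha-o(1))L-\log2 .
\]
Summing over $k$ proves the bound on $R$. Cases (i) and (ii) follow by substitution. \qed

\subsection{Proof of Theorem \ref{thm:sparse}}\label{app:sparse}

\emph{Counting incidences.} Put $\delta=\sigma L^{2/3}$, and define the tube $T_\theta=\{|r_\theta-1|\le\delta\}$. Let $\mathcal E$ be the event that, for every $k$, all the points from component $k$ lie in $T_{\theta_k}\cap T_{\wt\theta_k}$. The probability of its complement is smaller than any power of $\sigma$, so it is negligible in all the counts below.

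Fix $\eta>0$. Call a tuple of points \emph{regular} if, for each subtuple of length at most $D$, the matrix with columns $\Xi(x_a)$ has smallest singular value at least $\eta$. The vectors $\Xi(x)$, $x\in S_\theta$, span a space of dimension $D$. By analyticity, $\Xi(\mu+AU)$ lies in any given proper subspace of it with probability zero. Hence, for fixed $j$, a tuple of $j$ points from one random component fails to be regular with probability at most $e_j(\eta)+o(1)$, where $e_j(\eta)\to0$ as $\eta\to0$.

If a regular $i$-tuple lies in $T_{\theta'}$, then $[q_{\theta'}]$ is within $C\delta$ of a projective subspace of codimension $\min(i,D)$ determined by the tuple. By Appendix \ref{app:geom}, the set of such $\theta'\in\Theta$ has volume at most $C\delta^{\min(i,D)}$, and it has diameter at most $C\delta$ when $i\ge D$.

Fix $\theta\in\cG$, draw $\theta'$ from $\Pi$, and draw $i$ points from $f_{\theta'}$. We integrate first in $\theta'$, and use $f_{\theta'}\le C/\sigma$ and $|T_\theta|\le C\delta$. The probability that the points form a regular tuple in $T_\theta\cap T_{\theta'}$ is then at most
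\[
(C\delta/\sigma)^i\,C\delta^{\min(i,D)}=\sigma^{\min(i,D)-o(1)}.
\]

An \emph{incidence} of order $j$ consists of a grid point $\theta$ and an ordered tuple of $j$ distinct indices whose data points form a regular tuple in $T_\theta$. The components that produced these points divide them into blocks, of sizes $i_1,\dots,i_r$. The expected number of index tuples with $r$ blocks is $O(K^r)$, and different blocks are independent given the labels. The expected number of incidences with these block sizes is therefore at most
\begin{equation}\label{eq:incid}
\sigma^{-D-o(1)}\prod_{a=1}^r\sigma^{\min(i_a,D)-\alpha}.
\end{equation}

\emph{Lower bound on $R$.} Let $j$ be the smallest integer larger than $j^*$. Raise an alarm at each grid point that belongs to an incidence of order $j$. On $\mathcal E$, a block of $D$ or more points from component $k$ forces $|\theta-\theta_k|\le C\delta<\eps/4$. So all the blocks of a false alarm have size less than $D$. By \eqref{eq:incid}, the expected number of false alarms is at most $\sigma^{-D+j(1-\alpha)-o(1)}=o(K)$. The point $\wt\theta_1$ is an alarm with probability at least $\dP(\mathcal P\ge j)-e_j(\eta)-o(1)$. We apply Lemma \ref{lem:prune} and let $\eta\to0$.

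\emph{Upper bound on $R$.} We show that, for each integer $j<j^*$, a list finds in expectation only $o(K)$ of the components that have exactly $j$ points. For $j=0$ this follows from \eqref{eq:blind}, so let $j\ge1$.

Condition on the number of points in each component. Condition also on the parameters, points and positions in the sample of all the components that do not have $j$ points. Let $K'$ be the number of remaining components. Since $K'/K\to\dP(\mathcal P=j)>0$ in probability, we may assume that $K'\ge cK$. The remaining parameters, renumbered $\theta_1,\dots,\theta_{K'}$, are i.i.d.\ with law $\Pi$. The remaining data $X$ consist of $j$ points from each of them, in uniformly random order. The list is a function of $X$, and \eqref{eq:incid} still holds for $X$. Let $R_j$ be the conditional probability that the list finds $\theta_1$.

Let $\iota_k$ be the ordered tuple of positions in $X$ of the points from component $k$, and put $\xi_k=(\wt\theta_k,\iota_k)$. The density of $\Pi$ is bounded, and the positions are uniform among $(jK')!$ possibilities, independently of the parameters. So
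\[
\Ent(\xi_1,\dots,\xi_{K'})\ge K'(D+j\alpha-o(1))L .
\]
The Kullback--Leibler divergence of each $f_\theta$ from the standard Gaussian law is at most $L+C$. Hence the mutual information between $X$ and all the parameters and positions is at most $jK'(L+C)$. By subadditivity of entropy and symmetry,
\begin{equation}\label{eq:entlow}
\Ent(\xi_1\mid X)\ge(\beta-o(1))L,\qquad\text{where }\beta=D-j(1-\alpha)>\alpha .
\end{equation}

To bound this entropy from above, we use two sets determined by $X$. The set $\mathcal B_1$ consists of the pairs $(\theta,\iota)$ such that $\theta\in\cG$ is within $2\eps$ of the list, $T_\theta$ contains exactly $j$ points of $X$, and $\iota$ enumerates them. It has at most $CKL^{2D}=\sigma^{-\alpha-o(1)}$ elements. The expected number of points from other components in $T_{\wt\theta_1}$ is $O(K\delta)=o(1)$. So $\dP(\xi_1\in\mathcal B_1)\ge R_j-o(1)$.

The set $\mathcal B_2$ consists of all the incidences of order $j$ if there are at most $\sigma^{-\beta-\eta}$ of them, and is empty otherwise. For $1\le i\le j<j^*$ we have $\min(i,D)-\alpha\ge i(1-\alpha)$. By \eqref{eq:incid}, the expected number of incidences is at most $\sigma^{-\beta-o(1)}$. Markov's inequality then gives $\dP(\xi_1\in\mathcal B_2)\ge1-e_j(\eta)-o(1)$.

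Finally, $\xi_1$ takes at most $\sigma^{-D-j-1}$ values. Distinguishing the three cases $\xi_1\in\mathcal B_1$, $\xi_1\in\mathcal B_2\setminus\mathcal B_1$ and $\xi_1\notin\mathcal B_1\cup\mathcal B_2$, we obtain
\[
L^{-1}\Ent(\xi_1\mid X)\le R_j\,\alpha+(1-R_j)(\beta+\eta)+(D+j+1)\,e_j(\eta)+o(1).
\]
Together with \eqref{eq:entlow}, this gives $(\beta-\alpha)R_j\le\eta+(D+j+1)e_j(\eta)+o(1)$, uniformly in the list and in the conditioning. Letting $\eta\to0$ shows that $R_j\to0$. \qed

\end{document}
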